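# Likelihood Ratio Tests at a Growing Number of Points in Monotone Function Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Banerjee (2005) stated that the likelihood ratio statistic for the values of a monotone function at $k$ fixed points is asymptotically a sum of $k$ independent one-point limits. We determine how far this extends when $k\to\infty$ with the sample size $n$. We assume a smooth concave log-likelihood with moment conditions, and that the design density and the derivative of the function are positive and Hölder of order greater than $1/2$. For points equally spaced on a natural scale of length $L$, the test calibrated by the $k$-fold convolution has two sharp thresholds. Its null rejection probability tends to the nominal level below $k=L\{n/(4\log n)\}^{1/3}$, to one between this value and $Ln^{1/3}/\Delta^*$, and to zero beyond. Here $\Delta^*$ is the unique zero of an explicit function of Brownian excursion and meander areas. The first threshold is unchanged under local alternatives, and no placement of the points with gaps much larger than $n^{-1/3}$ raises it. The sum of the one-point statistics is correctly calibrated for every such placement. If the derivative is merely continuous, the calibration can fail however slowly $k$ grows.

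*Key words:* Airy function, Brownian excursion, likelihood ratio statistic, local alternatives, monotone regression model, phase transition, strong approximation

## 1. Introduction and background

Let $(X_1,Z_1),\dots,(X_n,Z_n)$ be i.i.d., where $Z$ has a Lebesgue density $p_Z$ on an interval and $X$ has density $p(\cdot,\psi(z))$ given $Z=z$. The function $\psi$ is increasing and otherwise unknown. The likelihood ratio statistic (LRS) for the value of $\psi$ at one point has a parameter-free null limit $\mathbb D$. This was proved by Banerjee & Wellner (2001) for current status data and by Banerjee (2007) for general families. Banerjee (2005) found the limit under local alternatives.

Section 4 of Banerjee (2005) turns to the hypothesis
$$H_0:\ \psi(z_j)=\theta_j,\qquad j=1,\dots,k, \tag{1}$$
where $z_1<\dots<z_k$ and $\theta_1<\dots<\theta_k$. It states that the LRS, which we call $T_n$, converges under $H_0$ to the $k$-fold convolution of $\mathbb D$, and under local alternatives to a sum of $k$ independent one-point limits. This suggests rejecting when $T_n$ exceeds the upper $\alpha$-quantile $c_{k,\alpha}$ of the convolution. To check a whole curve in this way, one would let $k$ grow with $n$.

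We find how fast it may grow. Let $\psi_0$ be a fixed true function, and let $k\to\infty$ points be equally spaced on the scale (3) below, which has length $L$ before multiplication by $n^{1/3}$. Put $k_n^*=L\{n/(4\log n)\}^{1/3}$. Under the assumptions below, with Hölder order greater than $1/2$, we prove that
$$P_{\psi_0}(T_n>c_{k,\alpha})\to\begin{cases}\alpha&\text{if }\limsup k/k_n^*<1,\\ 1&\text{if }\liminf k/k_n^*>1\text{ and }\limsup kn^{-1/3}<L/\Delta^*,\\ 0&\text{if }\liminf kn^{-1/3}>L/\Delta^*,\end{cases} \tag{2}$$
for every $\alpha\in(0,1)$ and a universal constant $\Delta^*$. Thus the calibration first fails, by rejecting too often, while the gaps between the points are still much larger than $n^{-1/3}$. The cause is an interaction between neighbouring constraints, whose mean we compute exactly in the limiting model.

Later work on the LRS, such as Groeneboom & Jongbloed (2015) and Deng *et al.* (2021), treats a single point. At the other extreme, Han *et al.* (2022) prove a normal approximation in Gaussian isotonic regression when the null hypothesis specifies the entire mean vector. We know of no results between these cases. The analogous question for the chi-squared approximation in exponential families was studied by Portnoy (1988).

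Our use of strong approximation and localization follows the work of Groeneboom *et al.* (1999) and Durot (2007) on global errors of isotonic estimators. The first-passage formula in the proof of theorem 1 is from Groeneboom (1989). Solving an isotonic problem one level set at a time is a standard device; see Jordan *et al.* (2022).

### Assumptions

Write $l(x,\theta)=\log p(x,\theta)$, with $\theta$ in an open interval $\Theta$. The number $k\ge2$ and the points $z_j$ may depend on $n$. We fix an increasing function $\psi_0$ and take $\theta_j=\psi_0(z_j)$.

**(A1)** The densities have a common support, on which $l$ is strictly concave and three times differentiable in $\theta$.

**(A2)** $E_\theta\dot l(X,\theta)=0$, and $I(\theta)=E_\theta\dot l(X,\theta)^2=-E_\theta\ddot l(X,\theta)$ is positive and locally Lipschitz.

**(A3)** For each compact $\Theta_0\subset\Theta$, the envelope $G=\sup_{\Theta_0}(|\dot l|+|\ddot l|+|l'''|)$ satisfies $\sup_{\theta\in\Theta_0}E_\theta G(X)^m<\infty$ for every $m$.

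**(A4)** The points $z_j$ lie in $K=[\underline z,\bar z]$. On a compact interval $K'$ containing $K$ in its interior, $\psi_0'$ and $p_Z$ are positive and Hölder of order $\gamma\in(0,1]$.

**(A5)** The data are generated by an increasing function $\psi_n$ with $\sup_{K'}|\psi_n-\psi_0|=O(n^{-1/3})$.

Conditions (A1)–(A3) hold for regular one-parameter exponential families in their natural parametrization. They therefore cover normal, binary and Poisson regression, and current status data. Condition (A5) includes the *null case* $\psi_n=\psi_0$ and the local alternatives of Banerjee (2005). It does not require contiguity.

The statistic $T_n$ is twice the difference between the suprema of the log-likelihood over all increasing functions and over those satisfying (1). We write $S_n$ for the sum of the $k$ one-point statistics for the hypotheses $\psi(z_j)=\theta_j$.

Section 2 gives an expansion of $T_n$ and deduces (2). Section 3 shows by example that the smoothness requirement cannot be dropped. We first set up the Brownian notation used in both.

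### The limiting model

For $z\in K'$ define
$$t(z)=n^{1/3}\int_{\underline z}^z\{I(\psi_0)\,p_Z\,\psi_0'^2\}^{1/3},\qquad w(z)=\left\{\frac{\psi_0'(z)}{I(\psi_0(z))p_Z(z)}\right\}^{1/3}. \tag{3}$$
Set $L=n^{-1/3}t(\bar z)$, $t_j=t(z_j)$ and $\Delta_j=t_{j+1}-t_j$. We call the points *separated* if $\min_j\Delta_j\to\infty$, and *equally spaced* if every $\Delta_j$ equals $Ln^{1/3}/(k-1)$.

Define $b=b_n$ by $\psi_n(z)-\psi_0(z)=n^{-1/3}w(z)b(t(z))$ on $K'$, with $b=0$ outside $t(K')$. By (A5), $|b|\le C_0$ for a constant $C_0$. With $W$ a two-sided Brownian motion, let
$$\mathbb X_s(t)=W(t)-W(s)-\tfrac12(t-s)^2-\int_s^tb,\qquad M_s(J)=\max_{t\in J}\mathbb X_s(t). \tag{4}$$

The $t_j$ cut the line into $k+1$ closed cells. Let $J_s$ be the cell containing $s$, and let $J_{s,j}$ be the closed half-line with endpoint $t_j$ that contains $s$. Put
$$Y(s)=M_s(\mathbb R)-M_s(J_s),\qquad Y_j(s)=M_s(\mathbb R)-M_s(J_{s,j}),$$
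$$\mathbb T=2\int Y(s)\,ds,\qquad \mathbb D_j=2\int Y_j(s)\,ds. \tag{5}$$

The variable $\mathbb D_j$ is the usual one-point functional. To see this, take $t_j=0$ and let $\tau_s$ and $\tau_s^0$ maximize $\mathbb X_s$ over $\mathbb R$ and $J_{s,j}$. The unconstrained and constrained slope processes $g$ and $g^0$ of $-W(t)+t^2/2+\int_0^tb$ cross level $s$ at these two points. Since $Y_j'(s)=\tau_s-\tau_s^0$ almost everywhere, integration by parts gives
$$\int\{g^2-(g^0)^2\}=2\int s(\tau_s^0-\tau_s)\,ds=\mathbb D_j .$$
By Brownian scaling, $\mathbb D_j$ has the law of $\mathbb D$ when $b=0$.

Throughout, $V_1,\dots,V_k$ are *independent* variables with $V_j$ distributed as $\mathbb D_j$. A superscript $h$ means that every maximum $M_s(J)$ is replaced by $M_s(J\cap[s-h,s+h])$. We also write
$$d(s)=\min_j|s-t_j|,\qquad \rho_s=\sup\{|t-s|:\mathbb X_s(t)\ge0\}.$$
Because $\mathbb X_s(s)=0$, the truncation changes nothing when $\rho_s<h$. For the same reason, $Y(s)$ and its truncations vanish when $\rho_s<d(s)$, and $Y_j(s)$ and its truncations vanish when $\rho_s<|s-t_j|$. Lemma 1 below bounds the tail of $\rho_s$. Positive constants $c$ and $C$ may change from line to line.

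## 2. Behaviour of the LRS at many points

For $t_j<s<t_{j+1}$, let $A_1,A_2,A_3$ be the maxima of $\mathbb X_s$ over $(-\infty,t_j]$, $[t_j,t_{j+1}]$ and $[t_{j+1},\infty)$. Then
$$R_j(s):=Y(s)-Y_j(s)-Y_{j+1}(s)=(A_1\wedge A_3-A_2)_+ .$$
On the two unbounded cells $Y$ equals $Y_1$ and $Y_k$, respectively. Hence, exactly,
$$\mathbb T-\sum_{j=1}^k\mathbb D_j=\sum_{j=1}^{k-1}2\left\{\int_{t_j}^{t_{j+1}}R_j-\int_{t_{j+1}}^\infty Y_j-\int_{-\infty}^{t_j}Y_{j+1}\right\}. \tag{6}$$

Let $\beta_n$ be the expectation of (6). When $b=0$, the expectation of the $j$th summand depends only on $\Delta_j$, and we call it $r(\Delta_j)$. To describe $r$, let $\mathbf e$ and $\mathbf m$ be the standard Brownian excursion and meander on $[0,1]$, and put
$$\mathcal L_e(u)=E\exp\Big(-u^{3/2}\int_0^1\mathbf e\Big),\qquad \mathcal L_m(u)=E\exp\Big(-u^{3/2}\int_0^1\mathbf m\Big).$$
Let $\kappa=2^{-1/3}|a_1|$, where $a_1=-2.338\ldots$ is the largest zero of the Airy function.

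**Theorem 1**

*We have $r(\Delta)=\int_\Delta^\infty(u-\Delta)q(u)\,du$, where*
$$q(u)=\frac{e^{-u^3/6}}{\sqrt{2\pi u}}\left\{\mathcal L_e(u)\int_0^1e^{u^3x(1-x)/2}\,dx-4\mathcal L_m(u)\right\}. \tag{7}$$
*The function $r$ satisfies $r(0)=-E\mathbb D$ and has exactly one zero $\Delta^*$. It is negative on $[0,\Delta^*)$ and positive on $(\Delta^*,\infty)$. As $\Delta\to\infty$,*
$$r(\Delta)\sim64\sqrt{2\pi}\,\Delta^{-9/2}\exp(-\Delta^3/24-\kappa\Delta). \tag{8}$$

*Proof.* Take $b=0$ and the two points $0$ and $\Delta$, so that $r(\Delta)=E\mathbb T-2E\mathbb D$. The two unbounded cells together contribute $E\mathbb D$ to $E\mathbb T$.

Let $\bar M(a)=\max_{0\le t\le a}\{W(t)-t^2/2\}$, and let $\bar M'$ be an independent copy. For $0<s<\Delta$, the variable $M_s([0,\Delta])$ has the law of $\bar M'(s)\vee\bar M(\Delta-s)$. Therefore
$$r(\Delta)=-E\mathbb D+2\Delta\,EM_0(\mathbb R)-4\int_0^\Delta E\bar M(s)\,ds+2\int_0^\Delta E\{\bar M'(s)\wedge\bar M(\Delta-s)\}\,ds. \tag{9}$$

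By Girsanov's theorem, the first passage time of $W(t)-t^2/2$ to $x>0$ has the defective density
$$f_x(v)=\frac{xe^{-x^2/(2v)}}{\sqrt{2\pi v^3}}\;e^{-v^3/6}\;E\exp\Big(-\int_0^vB^{x,v}\Big),$$
where $B^{x,v}$ is a three-dimensional Bessel bridge from $x$ to $0$ of duration $v$ (Groeneboom, 1989). Indeed, the process $x-W(t)+t^2/2$ has drift $t$. On a path $B$ stopped when it hits zero at time $v$, its likelihood ratio with respect to Brownian motion is $\exp(-\int_0^vB-v^3/6)$.

We use two standard descriptions (Revuz & Yor, 1999, chapter XII):

- If $x$ has density proportional to $xe^{-x^2/(2v)}$, then $B^{x,v}$ reversed in time is a meander of duration $v$.
- If $x$ has density proportional to $x^2e^{-x^2/(2u)-x^2/(2v)}$, then conditionally independent bridges $B^{x,u}$ and $B^{x,v}$, placed back to back, form an excursion of duration $u+v$.

Computing the normalizing constants gives
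$$\mu(v):=\int_0^\infty f_x(v)\,dx=\frac{e^{-v^3/6}\mathcal L_m(v)}{\sqrt{2\pi v}},$$
$$\nu(u,v):=\int_0^\infty f_x(u)f_x(v)\,dx=\frac{e^{-(u^3+v^3)/6}\mathcal L_e(u+v)}{2\sqrt{2\pi}\,(u+v)^{3/2}}.$$

Now $P(\bar M(a)\ge x)=\int_0^af_x$. It follows that $E\bar M(a)=\int_0^a\mu$ and $E\{\bar M'(a)\wedge\bar M(a')\}=\int_0^a\int_0^{a'}\nu$. The last integral in (9) is thus $\iint(\Delta-u-v)_+\nu(u,v)\,du\,dv$. Differentiating (9) twice,
$$r''(\Delta)=-4\mu(\Delta)+2\int_0^\Delta\nu(u,\Delta-u)\,du=q(\Delta).$$

Since $R_1(s)>0$ forces $\rho_s\ge\Delta/2$, identity (6) and lemma 1 show that $r(\Delta)\to0$ as $\Delta\to\infty$. The difference between $r(\Delta)$ and $\int_\Delta^\infty(u-\Delta)q(u)\,du$ is affine and tends to zero, so it vanishes.

The Darling–Louchard formula (see Janson, 2007) states that
$$\mathcal L_e(u)=\sqrt{2\pi}\,u^{3/2}\sum_i\exp(-2^{-1/3}|a_i|u),$$
the sum being over the Airy zeros. The integral in (7) is asymptotic to $\sqrt{2\pi}\,u^{-3/2}e^{u^3/8}$, and $\mathcal L_m\le1$. Hence $q(u)\sim\sqrt{2\pi/u}\,e^{-u^3/24-\kappa u}$. Each of the two tail integrations contributes a factor asymptotic to $8/\Delta^2$, which proves (8).

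To count the zeros, we show that $\mathcal L_m/\mathcal L_e$ is non-increasing. The vector $(\mathbf e(i/m))_{0<i<m}$ has density proportional to
$$y_1e^{-my_1^2/2}\prod_{i=1}^{m-2}\Big\{e^{-m(y_i^2+y_{i+1}^2)/2}\sinh(my_iy_{i+1})\Big\}\;y_{m-1}e^{-my_{m-1}^2/2}.$$
This density is log-supermodular because $x\coth x$ is increasing. It remains so after tilting by $e^{-\lambda A}$, where $A=m^{-1}\sum y_i$ and $\lambda>0$.

For the meander, the last factor is replaced by $\int_0^{y_{m-1}}e^{-mv^2/2}dv$. The density $Q$ of the meander vector with respect to the excursion vector is therefore proportional to $\int_0^1\exp\{my_{m-1}^2(1-v^2)/2\}\,dv$, an increasing function. Under a log-supermodular density, increasing functions are non-negatively correlated (the FKG inequality; Karlin & Rinott, 1980). Thus
$$\frac d{d\lambda}\frac{E(Qe^{-\lambda A})}{Ee^{-\lambda A}}=-\operatorname{Cov}_\lambda(Q,A)\le0,$$
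where $\operatorname{Cov}_\lambda$ refers to the tilted law. Letting $m\to\infty$ proves the claim.

By (7), $q(u)$ has the sign of $\int_0^1e^{u^3x(1-x)/2}dx-4\mathcal L_m(u)/\mathcal L_e(u)$, which increases strictly from $-3$ to $\infty$. So $q$ changes sign once, at some $u_0$. Then $r>0$ on $[u_0,\infty)$, while $r$ is strictly concave on $[0,u_0]$ with $r(0)=-E\mathbb D<0$. This gives exactly one zero, with the stated signs. ∎

The next theorem transfers the Brownian calculation to the data. For fixed points it includes the statements in section 4 of Banerjee (2005), under our assumptions.

**Theorem 2**

*Assume (A1)–(A5). Suppose either that $\gamma>1/2$, or that $k=O(n^{2\gamma/3-\eta})$ for some $\eta>0$.*

*(i) For arbitrary points, $T_n=\sum_jEV_j+\beta_n+O_p(\sqrt k)$. In the null case, $\beta_n=\sum_jr(\Delta_j)$.*

*(ii) For separated points, on a suitable probability space,*
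$$T_n=\sum_{j=1}^kV_j+\beta_n+o_p(\sqrt k),\qquad S_n=\sum_{j=1}^kV_j+o_p(\sqrt k).$$

*(iii) For separated points, $\beta_n=\sum_j\exp\{-(1+o(1))\Delta_j^3/24\}$, with $o(1)$ uniform in $j$.*

*Proof.* Lemma 3 below, with $\epsilon$ small, gives $T_n=\mathbb T+o_p(\sqrt k)$. For separated points $k=o(n^{1/3})$, so it also gives $S_n=\sum\mathbb D_j+o_p(\sqrt k)$. We may therefore work in the limiting model.

Let $U$ be $Y$ or, for separated points, either $Y-Y^h$ or $\sum_j(Y_j-Y_j^h)$. Truncating all maxima in $U(s)$ and $U(s')$ at radius $|s-s'|/2$ makes these two variables independent. By lemma 1, it changes each by at most $Ce^{-c|s-s'|^3}$ in $L_2$, and their $L_2$ norms are bounded. Thus
$$|\operatorname{Cov}(U(s),U(s'))|\le C\min\{e^{-c|s-s'|^3},\|U(s)\|_2\}.$$
Bounding the minimum by the geometric mean,
$$\operatorname{Var}\int U(s)\,ds\le C\int\|U(s)\|_2^{1/2}\,ds. \tag{10}$$
Since $\|Y(s)\|_2\le Ce^{-d(s)^3/20}$, we obtain $\operatorname{Var}\mathbb T\le Ck$. This proves (i).

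For (ii), take $h=\min_j\Delta_j/4$. Each window $[s-h,s+h]$ contains at most one of the points, so $Y^h=\sum_jY_j^h$. For both remaining choices of $U$, lemma 1 gives $\|U(s)\|_2\le Ce^{-(h\vee d(s))^3/20}$. The right side of (10) is then at most $Cke^{-ch^3}=o(k)$. Consequently, both $\mathbb T-E\mathbb T$ and $\sum(\mathbb D_j-E\mathbb D_j)$ equal
$$\sum_j(\mathbb D_j^h-E\mathbb D_j^h)+o_p(\sqrt k).$$

The variable $\mathbb D_j^h$ depends only on the increments of $W$ in $[t_j-2h,t_j+2h]$, and these intervals do not overlap. Construct $V_j$ by keeping those increments and replacing all others by fresh ones, independently for each $j$. The pairs $(V_j,\mathbb D_j^h)$ are independent, and $\|V_j-\mathbb D_j^h\|_2\le Ce^{-ch^3}$. Hence $\sum(V_j-EV_j)$ has the same expansion, which proves (ii).

For (iii), consider the $j$th summand in (6) and write $\Delta=\Delta_j$. By lemma 1, its two negative terms have expectation $O(e^{-\Delta^3/20})$. Replacing its positive term by $2R$, where $R=\int_{t_j}^{t_{j+1}}R_j^{h}\ge0$ with $h=2\Delta$, incurs an error of no larger order. Write $E_b$ for expectation under the drift $b$. By (8),
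$$E_0R=\exp\{-(1+o(1))\Delta^3/24\}.$$

The variable $R$ depends on the increments of $W-\int b$ over an interval of length $5\Delta$. Its $L_2$ norm is $O(\Delta)$ under either drift. The Cameron–Martin likelihood ratio $\Lambda$ on this interval satisfies $E_0\Lambda^m\le e^{C_m\Delta}$ for each $m\ge1$. For $0<a<1$, Hölder's inequality gives
$$E_bR=E_0(R\Lambda)\le(E_0R)^a\{E_0(R\Lambda^{1/(1-a)})\}^{1-a}\le(E_0R)^ae^{C_a\Delta}.$$
The same bound holds with the two drifts exchanged. Letting $\Delta\to\infty$ and then $a\uparrow1$ shows that $\log E_bR\sim-\Delta^3/24$, uniformly over $|b|\le C_0$. The terms of order $e^{-\Delta^3/20}$ are therefore negligible. ∎

We can now locate the thresholds. Let $\pi_n=P_{\psi_0}(T_n>c_{k,\alpha})$. Let $d_n$ be the Kolmogorov distance between the law of $T_n$ under $\psi_n$ and the law of $\sum V_j$. Write $\Phi$ for the standard normal distribution function.

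**Theorem 3**

*Assume (A1)–(A5) with $\gamma>1/2$. Let $k\to\infty$ and fix $\alpha\in(0,1)$.*

*(i) For separated points,*
$$\pi_n=\Phi\left(\Phi^{-1}(\alpha)+\frac{\sum_jr(\Delta_j)}{\sqrt{k\operatorname{Var}\mathbb D}}\right)+o(1).$$
*In particular, $\pi_n\to\alpha$ if and only if $\sum_j\Delta_j^{-9/2}e^{-\Delta_j^3/24-\kappa\Delta_j}=o(\sqrt k)$.*

*(ii) For separated points with $\liminf k/k_n^*>1$, we have $\pi_n\to1$ and $d_n\to1$.*

*(iii) For equally spaced points, (2) holds. In its first case, $d_n\to0$.*

*(iv) For separated points, the Kolmogorov distance between the laws of $S_n$ and $\sum V_j$ tends to zero, and $P_{\psi_0}(S_n>c_{k,\alpha})\to\alpha$.*

*Proof.* By lemma 1 the $V_j$ have bounded third moments. We check that their variances are bounded away from zero.

Under the drift $x1_{[-1,1]}$, the one-point functional at $0$ tends to infinity with $x$. By the Cameron–Martin theorem, $\mathbb D$ is therefore unbounded. Choose $a$ with $P(\mathbb D<a)>0$. For $b=0$ and all large $h$, the events $\{\mathbb D_j^h<a\}$ and $\{\mathbb D_j^h>a+3\}$ have probability at least $c$. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, they have probability at least $ce^{-Ch}$ whenever $|b|\le C_0$. On the other hand, $P(|\mathbb D_j-\mathbb D_j^h|>1)\le Ce^{-ch^3}$. Fixing a large $h$ gives the required bound.

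It follows from Lyapunov's theorem that $\sum V_j$ is asymptotically normal, with variance of exact order $k$. In particular,
$$c_{k,\alpha}=kE\mathbb D-\sqrt{k\operatorname{Var}\mathbb D}\,\{\Phi^{-1}(\alpha)+o(1)\}.$$
Parts (i) and (iv) now follow from theorem 2(ii) and (8).

In (ii), the average of the $\Delta_j$ is eventually at most $(1-2\eta)(4\log n)^{1/3}$ for some $\eta>0$. At least $\eta(k-1)$ of them are then at most $(1-\eta)(4\log n)^{1/3}$. Theorem 2(iii) gives
$$\beta_n/\sqrt k\ge\sqrt k\,n^{-(1-\eta)^3/6+o(1)}\to\infty,$$
both in the null case and under $\psi_n$. This proves (ii).

For (iii), let $\Delta$ be the common spacing. In each of the three cases of (2), the following holds eventually for some $\eta>0$.

- In the first case, $\Delta^3\ge(4+\eta)\log n$. Theorem 2(iii) gives $\beta_n/\sqrt k\to0$, and theorem 2(ii) applies.
- In the second, $\Delta\ge\Delta^*+\eta$ and $\Delta^3\le(4-\eta)\log n$, while $k=n^{1/3+o(1)}$. Theorem 1 gives $\sqrt k\,r(\Delta)\to\infty$, and theorem 2(i) applies.
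- In the third, $\Delta\le\Delta^*-\eta$. Then $r(\Delta)\le-c$, and theorem 2(i) applies again. ∎

### Technical lemmas

The first lemma localizes the maxima in (4). Put $H_s=M_s(\mathbb R)(1+2\rho_s)$. This variable bounds $Y(s)$ and its truncations. When all $\Delta_j\ge1$, it also bounds $\sum_jY_j(s)$ and its truncations.

**Lemma 1**

*Uniformly in $s$ and in $|b|\le C_0$, all moments of $H_s$ are bounded, and*
$$P(\rho_s\ge h)\le Ce^{-h^3/9},\qquad\|H_s1\{\rho_s\ge h\}\|_2\le Ce^{-h^3/20}.$$

*Proof.* For $u\ge h$ we have $u^2/2-C_0u\ge u(h/2-C_0)$. By time inversion and the reflection principle, for $h>2C_0$,
$$P(\rho_s\ge h)\le2P\Big(\sup_{u\ge h}W(u)/u\ge h/2-C_0\Big)\le2e^{-h(h/2-C_0)^2/2}.$$
Also $\mathbb X_s(s+u)\le W(s+u)-W(s)-|u|+C$, so $M_s(\mathbb R)$ has exponential tails. Finally, Hölder's inequality bounds the $L_2$ norm by $\|H_s\|_{20}P(\rho_s\ge h)^{9/20}$. ∎

The second lemma is the finite-sample version of (5). Let
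$$F(z,\theta)=-\sum_{i:Z_i\le z}\dot l(X_i,\theta).$$
Set $\mathcal C(\theta)=[z_j,z_{j+1}]$ for $\theta_j<\theta<\theta_{j+1}$. For $\theta<\theta_1$ set $\mathcal C(\theta)=(-\infty,z_1]$, and for $\theta>\theta_k$ set $\mathcal C(\theta)=[z_k,\infty)$.

**Lemma 2**

*Almost surely,*
$$T_n=2\int_\Theta\Big\{\max_{z\in\mathbb R}F(z,\theta)-\max_{z\in\mathcal C(\theta)}F(z,\theta)\Big\}\,d\theta. \tag{11}$$

*Proof.* By concavity and Fatou's lemma, $\sup_\theta l(X_i,\theta)$ is almost surely finite. We may also assume that all the $Z_i$ and $z_j$ are distinct.

First restrict $\psi$ to take values in a compact interval $[\theta',\theta'']\subset\Theta$ containing the $\theta_j$ in its interior. The log-likelihood is
$$\sum_il(X_i,\theta'')-\int_{\theta'}^{\theta''}\sum_{i:\psi(Z_i)\le\theta}\dot l(X_i,\theta)\,d\theta .$$
The index set has the form $\{i:Z_i\le z\}$, and under (1) we can take $z\in\mathcal C(\theta)$. Maximizing at each level separately therefore gives an upper bound in each of the two problems.

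Since $-\dot l$ is strictly increasing in $\theta$, the maximizing index sets increase with $\theta$. They are thus, for almost every $\theta$, the level sets of an increasing function, which can be chosen to satisfy (1) in the constrained problem. So both upper bounds are attained. Subtract them and let $[\theta',\theta'']\uparrow\Theta$. ∎

The last lemma supplies the coupling. When $k$ is near $n^{1/3}$, the error per point must be smaller than $n^{-1/6}$. We obtain this accuracy by Poissonizing the sample.

**Lemma 3**

*Assume (A1)–(A5), and let $\delta=\min(\gamma/3,1/4)$ and $0<\epsilon<1$. The data and $W$ can be constructed together so that, with probability tending to one,*
$$|T_n-\mathbb T|\le(k\wedge n^{1/3})\,n^{\epsilon-\delta},\qquad\Big|S_n-\sum_j\mathbb D_j\Big|\le k\,n^{\epsilon-\delta}.$$

*Proof.* Put $h=n^{\epsilon/6}$. For $y\in K'$, define
$$\mathbb X_{n,y}(z)=n^{-1/3}w(y)\{F(z,\psi_0(y))-F(y,\psi_0(y))\}.$$
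If $\theta=\psi_0(y)$ and $s=t(y)$, then $d\theta=n^{-1/3}w(y)\,ds$. Over these levels, (11) is therefore (5) with $\mathbb X_{n,y}$ in place of $\mathbb X_s$. The technical complements below construct $W$ so that, with probability tending to one,
$$|\mathbb X_{n,y}(z)-\mathbb X_{t(y)}(t(z))|\le Ch^4n^{-\delta}\quad\text{for all }y,z\in K'\text{ with }|t(z)-t(y)|\le2h. \tag{12}$$

It remains to localize the maxima. Concavity gives
$$p(x,\theta')e^{-(\theta'-\theta)\dot l(x,\theta)}\le p(x,\theta).$$
By Jensen's inequality, $E_{\theta'}e^{-a\dot l(X,\theta)}\le1$ whenever $0\le a\le\theta'-\theta$.

Consider an integer $s=t(y)$ with $[s-h,s+h]\subset t(K')$. Let $\theta=\psi_0(y)$, and define $z_+$ by $t(z_+)=s+h$. To the right of $z_+$ we have $\psi_n-\theta\ge a:=chn^{-1/3}$. Given the design,
$$\exp[a\{F(z,\theta)-F(z_+,\theta)\}],\qquad z\ge z_+,$$
is thus a supermartingale. Outside an event of probability at most $e^{-ch}$, the process $\mathbb X_{n,y}$ never exceeds $\mathbb X_{n,y}(z_+)+w(y)$ to the right of $z_+$. The left side is symmetric.

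There are $O(n^{1/3})$ such integers. With probability tending to one, $\mathbb X_s(s\pm h)\le-h^2/4$ and $\rho_s<h$ for all of them. By (12), both $\mathbb X_{n,y}$ and $\mathbb X_s$ are then negative outside the window $[s-h,s+h]$, read on the scale $t$.

Both $F(z,\theta)-F(z',\theta)$ for $z>z'$ and $\mathbb X_s(t)-\mathbb X_s(t')$ for $t>t'$ increase with the level. So at any level $s$ between the extreme integers above, either process is smaller to the right of $\lceil s\rceil+h$ than at $\lceil s\rceil$. Similarly, it is smaller to the left of $\lfloor s\rfloor-h$ than at $\lfloor s\rfloor$. Its maximum over any interval containing $s$ is therefore attained in $[\lfloor s\rfloor-h,\lceil s\rceil+h]$.

The same monotonicity shows that the integrands in (5) and (11) vanish at all more extreme levels, since $K$ is interior to $K'$. Both integrands thus vanish unless $d(s)\le2h$, a set of measure at most $Ch(k\wedge n^{1/3})$. On this set they differ by at most $Ch^4n^{-\delta}$. This proves the first bound. The events used do not depend on the points, so applying the argument to each single point proves the second. ∎

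### Technical complements to the proof of lemma 3

We prove (12) using the following result of Sakhanenko (1985); see also Shao (1995). For $m>2$, independent centred variables $U_i$ can be coupled with independent centred normal variables $U_i'$ of the same variances so that
$$E\max_j\Big|\sum_{i\le j}(U_i-U_i')\Big|^m\le C_m\sum_iE|U_i|^m.$$

Extend the sample to an infinite i.i.d. sequence, and let $N$ be an independent Poisson variable with mean $n$. Define
$$\xi_i=w(Z_i)\left\{\frac{I(\psi_0(Z_i))}{I(\psi_n(Z_i))}\right\}^{1/2}\dot l(X_i,\psi_n(Z_i))$$
for $Z_i\in K'$, and $\xi_i=0$ otherwise. Put
$$\mathbb S(z)=-n^{-1/3}\sum_{i\le N}\xi_i1\{Z_i\le z\}.$$
This process is centred and has independent increments. By (3), $n^{1/3}w^2I(\psi_0)p_Z=t'$, so its increment over $(y,z]\subset K'$ has variance exactly $t(z)-t(y)$.

Divide $K'$ into $n$ equal intervals. On each, the sum of the $|\xi_i|$ with $i\le N$ has bounded moments of every order. So does the oscillation of $n^{1/3}W\circ t$. Apply Sakhanenko's theorem to the $n$ interval sums, with $m$ large. By Markov's inequality, with probability tending to one,
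$$\sup_{y,z\in K'}|\mathbb S(z)-\mathbb S(y)-W(t(z))+W(t(y))|\le hn^{-1/3}.$$

It is now enough to bound
$$\mathcal R(y,z)=\mathbb X_{n,y}(z)-\mathbb S(z)+\mathbb S(y)+\int_{t(y)}^{t(z)}\{u-t(y)+b(u)\}\,du.$$
Fix $y<z$ in $K'$ with $t(z)-t(y)\le3h$; the case $z<y$ is the same. Let
$$\zeta_i=\{w(y)\dot l(X_i,\psi_0(y))-\xi_i\}\,1\{y<Z_i\le z\}.$$
The indicator has expectation $O(hn^{-1/3})$, and $|\zeta_i|\le CG(X_i)(hn^{-1/3})^\gamma$. By Rosenthal's inequality, $n^{-1/3}\sum_{i\le n}(\zeta_i-E\zeta_i)$ has $L_m$ norm $O(h^{3/2}n^{-\gamma/3})$ for every $m$.

For $y<x\le z$, Taylor's theorem and (A2)–(A4) give
$$E(\zeta_i\mid Z_i=x)=w(y)I(\psi_n(x))\{\psi_n(x)-\psi_0(y)\}+O(h^2n^{-2/3}),$$
$$\psi_n(x)-\psi_0(y)=n^{-1/3}w(x)\{t(x)-t(y)+b(t(x))+O(h^2n^{-\gamma/3})\}.$$
Integrating against $p_Z$ and using the expression for $t'$,
$$n^{2/3}E\zeta_1=\int_{t(y)}^{t(z)}\{u-t(y)+b(u)\}\,du+O(h^3n^{-\gamma/3}).$$

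The remaining part of $\mathcal R$ comes from the indices between $n$ and $N$. We condition on $N$, and may assume that $|N-n|\le h\sqrt n$. The expected number of these observations in $(y,z]$ is then $O(h^2n^{1/6})$. By Rosenthal's inequality, their contribution has $L_m$ norm $O(hn^{-1/4})$. Altogether,
$$\|\mathcal R(y,z)\|_m=O(h^3n^{-\delta})\qquad\text{for every }m.$$

By Markov's inequality with $m$ large, $|\mathcal R|\le h^4n^{-\delta}$ holds simultaneously for all such pairs on a grid of mesh $n^{-3/\gamma}$, with probability tending to one. Also with probability tending to one, those of the first $2n$ observations that fall in $K'$ have $G(X_i)\le h$ and are more than one mesh apart. Moving $y$ and $z$ to the grid then changes $\mathcal R$ by $O(hn^{-1/3})$. This proves (12).

## 3. Behaviour of the LRS under weaker smoothness

The one-point theory needs only a continuous derivative. The following example shows that this assumption supports no rate of growth for $k$. It also shows that the exponent $2\gamma/3$ in theorem 2 cannot be increased when $\gamma<1/2$, and that $1/2$ in theorem 3 cannot be replaced by a smaller number.

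**Theorem 4**

*Let $X=\psi_0(Z)+e$, with $Z$ uniform on $[0,1]$ and $e$ an independent standard normal variable. Let the $z_j$ form the uniform grid of $k=k_n$ points on $[1/4,3/4]$. Fix $\alpha\in(0,1)$ and $0\le\gamma<1/2$, and suppose that*
$$kn^{-2\gamma/3}\to\infty,\qquad k\le n^{1/3}/\log n.$$
*Then there is a function $\psi_0$, not depending on $n$, such that*
$$\limsup_{n\to\infty}P_{\psi_0}(T_n>c_{k,\alpha})=1.$$
*Its derivative is continuous, at least $1/2$, and Hölder of order $\gamma$ if $\gamma>0$.*

*Proof.* We first find a perturbation that vanishes at the tested point and raises the mean of the one-point functional to first order. Let $\chi$ be smooth, with $1_{[-\eta,\eta]}\le\chi\le1_{[-2\eta,2\eta]}$. Let $D(\epsilon)$ be the mean of the one-point functional at $0$ under the drift $b=\epsilon\chi'$.

This drift subtracts $\epsilon\chi(t)$ from $\mathbb X_s(t)$, apart from a term free of $t$. For $0<\epsilon\le1$, the difference quotient of the integrand in (5) is bounded by one. By lemma 1, it vanishes outside an event of probability $Ce^{-|s|^3/9}$. For each $s\ne0$ the maximizers $\tau_s$ and $\tau_s^0$ at $b=0$ are almost surely unique, so dominated convergence gives
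$$D'(0+)=2\int E\{\chi(\tau_s^0)-\chi(\tau_s)\}\,ds.$$
The law of $\tau_s-s$ does not depend on $s$. Hence $\int E\chi(\tau_s)\,ds=\int\chi\le4\eta$.

In contrast, $P(\tau_s^0\le\eta)\ge c\sqrt\eta$ for $0<s<1$ and small $\eta$. To see this, note that the drift of $\mathbb X_s$ at $t\ge0$ is at most $1-t$. With probability at least $c$, we have $\mathbb X_s(\eta)\le\mathbb X_s(0)-\sqrt\eta$. With conditional probability at least $c\sqrt\eta$, the process then falls by one before rising by $\sqrt\eta$. With conditional probability at least $c$, it never afterwards regains that unit. On these events the maximum over $[0,\infty)$ is attained before $\eta$.

We may thus fix $\eta$ so small that
$$D(\epsilon)\ge E\mathbb D+c\epsilon\qquad\text{for all small }\epsilon>0. \tag{13}$$

Now take any smooth baseline $\psi_0$ with derivative greater than $1/2$. Define $\psi_n$ through
$$b_n=\epsilon_n\sum_j\chi'(\cdot-t_j),\qquad\epsilon_n=(kn^{2\gamma/3})^{-1/4}.$$
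Then $\epsilon_n\sqrt k\to\infty$ and $\epsilon_nn^{\gamma/3}\to0$. For large $n$, the difference $\psi_n-\psi_0$ is smooth and vanishes at every $z_j$, so $\psi_n$ satisfies (1). The first two derivatives of this difference are $O(\epsilon_n)$ and $O(\epsilon_nn^{1/3})$. Its $C^{1,\gamma}$ norm, read as the $C^1$ norm when $\gamma=0$, therefore tends to zero.

The spacings satisfy $\Delta_j\ge c\log n$. By lemma 1, the perturbations at the other points change $EV_j$ by $O(e^{-c(\log n)^3})=o(\epsilon_n)$. Hence (13) gives $\sum EV_j\ge kE\mathbb D+ck\epsilon_n$. Apply theorem 2 with the smooth baseline. Since $\beta_n\ge0$ eventually, we obtain
$$P_{\psi_n}(T_n>c_{k,\alpha})\to1. \tag{14}$$

Finally, we combine these perturbations into one function. For fixed $n$, the statistic $T_n$ is continuous in the responses and in the $\theta_j$. By Fatou's lemma, the probability $P_\psi(T_n>c_{k,\alpha})$, with $\theta_j=\psi(z_j)$, is lower semicontinuous in $\psi$.

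Start from $\psi^{(0)}(z)=z$ and the closed $C^{1,\gamma}$ ball of radius $1/4$ around it. At step $m$, apply (14) with baseline $\psi^{(m-1)}$. This gives a sample size $n_m>n_{m-1}$ and a smooth $\psi^{(m)}$, interior to the previous ball, whose rejection probability at $n_m$ exceeds $1-1/m$. By lower semicontinuity, that inequality holds on a closed ball around $\psi^{(m)}$ of radius at most $2^{-m}$, contained in the previous ball. The common point of these balls is the required function. ∎

## 4. Comments

The two thresholds in (2) differ in practical importance. A rough quadrature of (7), which is not used in any proof, gives $E\mathbb D\approx0.60$, $\Delta^*\approx1.3$ and $\max r\approx0.003$. The excess rejection in the middle range is driven by $\sqrt k\,r(\Delta)$, so it develops only at very large sample sizes. The deficit below $\Delta^*$ approaches $E\mathbb D$ per point as the spacing shrinks, and should be visible much sooner.

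For separated points, adding $\sum r(\Delta_j)$ to the critical value restores the level in theorem 3, but the $\Delta_j$ involve $\psi_0'$ and $p_Z$. The statistic $S_n$ needs no such correction. For equally spaced points below the first threshold, theorem 2 gives $T_n-S_n=o_p(\sqrt k)$ under every sequence satisfying (A5). Replacing $T_n$ by $S_n$ therefore costs no local power in that range, and extends the calibration to all $k=o(n^{1/3})$.

We have not treated the boundary case $kn^{-1/3}\to L/\Delta^*$. There the covariances between neighbouring cells also enter, and the limiting rejection probability would require the variance of $\mathbb T$ as well as its mean.
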